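# A Short Convergence Proof for AdaGrad Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen, Pappas, Yang, Quek, and Poor state that their over-the-air version of AdaGrad converges on smooth nonconvex losses at the rate $\mathcal O(\ln T/T^{1-1/\alpha})$ when the interference has a finite $\alpha$-th moment, $1<\alpha\le2$. We give a short proof based on one scalar identity and one supermartingale. The constant $\Upsilon$ in their bound is too small as printed, which we show by example. With this constant corrected, we obtain their inequality term for term, and we obtain the rate for every positive mean channel gain. The argument extends to momentum and to exactly $\alpha$-stable interference. It also gives a valid replacement for their Adam bound.

**Index Terms:** Federated learning, AdaGrad, over-the-air computing, heavy tails, supermartingale.

## I. Introduction

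### A. Motivation

In over-the-air (OTA) federated learning, clients transmit their gradients simultaneously and the wireless channel adds them. The server receives a sum distorted by fading and by interference whose variance may be infinite. The AdaGrad-OTA algorithm of [1] divides each coordinate of this sum by the $\alpha$-th root of its accumulated $\alpha$-th powers. The main result of that paper, [1, Theorem 1], bounds the expected average squared gradient norm by $\mathcal O(\ln T/T^{1-1/\alpha})$.

A proof must overcome two difficulties. First, the denominator depends on the current gradient, so the mean step may point uphill. Second, a descent argument controls only squared gradients divided by a random denominator, which must then be removed.

For the first difficulty, [1] introduces a surrogate denominator, splits the resulting error in two, and applies a separately tuned Young inequality to each part. For the second, it bounds the surrogate accumulator by $\Upsilon(t+1)$ on every sample path. That step is invalid for unbounded interference. We look for an argument that is both shorter and complete.

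### B. Main Contributions

- We prove the main theorem of [1], with its constant $\Upsilon$ corrected (Theorem 1). Each difficulty is resolved in a few lines, by Lemmas 2 and 3 respectively. The whole proof is in Appendices A–D. It uses no surrogate denominator, truncation, or stopping time, and nothing beyond textbook inequalities.
- We show that a correction is unavoidable: both theorems of [1] are false as printed, even for Gaussian interference (Section VI).
- We give three supplements, none of which is needed for Theorem 1. They treat momentum, which the proofs in [1] omit; exactly stable interference, for which the bound in [1] is infinite; and Adam-OTA.

### C. Notation

We write $x_i$ for the entries of a vector $x$ and $\|x\|_p$ for its $\ell_p$ norm. Absolute values, powers, and quotients of vectors are entrywise. The symbol $\mathbb E_t$ denotes expectation given rounds $0,\dots,t-1$. Unless indicated otherwise, sums over $t$ run from $0$ to $T-1$. Throughout, $1<\alpha\le2$ and $1/\alpha+1/\gamma=1$, so $\gamma\ge2\ge\alpha$.

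## II. Related Work

AdaGrad is due to [2], [3]. Ward, Wu, and Bottou [4] analyzed its scalar version on nonconvex losses using a surrogate stepsize and a logarithmic bound on the sum of squared steps. Défossez et al. [5] gave a simple coordinatewise analysis of AdaGrad and Adam, which the proof in [1] follows closely. Their bound on the expected squared norm requires almost surely bounded stochastic gradients. We keep the descent inequality and the logarithmic bound from these works. As in [6], we compare the current denominator with the previous one.

For unbounded noise, Jin, Wang, and Wang [7] bound the expected squared norm for scalar AdaGrad under a variance condition. Liu [8] treats ordinary AdaGrad under heavy tails. For scalar stepsizes and bounded objectives, he multiplies the descent inequality by the denominator, and he notes that this does not apply coordinatewise.

The closest ideas to ours are in Jiang [9], who studies ordinary AdaGrad with i.i.d. additive noise. That paper bounds the bias of a normalized step by Hölder's inequality and removes the denominator by conditioning on one sample at a time. For power-law tails it also uses the growth of the denominator, as we do in Appendix F.

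The results in [4]–[9] concern accumulated squares, so they do not cover AdaGrad-OTA for $\alpha<2$. What we add is the sign argument in Lemma 2, together with a potential whose upward jumps are bounded, which reduces the conditioning step to one line. Telescoping a nonnegative supermartingale is classical [10].

## III. System Model

A server and $N$ clients seek to minimize
$$f(w)=\frac1N\sum_{n=1}^Nf_n(w),\qquad w\in\mathbb R^d,\tag{1}$$
where $f_n$ is the differentiable loss of client $n$. Training starts from a fixed $w_0$. Its performance over $T\ge1$ rounds is measured by
$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|_2^2.\tag{2}$$

## IV. The Adaptive Over-the-Air Algorithms

### A. Gradient Aggregation

With channel gains $h_{n,t}$ and interference $\xi_t$, the server receives
$$g_t=\frac1N\sum_{n=1}^Nh_{n,t}\nabla f_n(w_t)+\xi_t.\tag{3}$$

### B. Model Updating

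Fix $\eta,\varepsilon>0$, $0\le\beta_1<1$, and $0<\beta_2<1$. Starting from $\Delta_{-1}=v_{-1}=0$, the server computes
$$\Delta_t=\beta_1\Delta_{t-1}+(1-\beta_1)g_t,\qquad w_{t+1}=w_t-\eta\frac{\Delta_t}{(\varepsilon+v_t)^{1/\alpha}},\tag{4}$$
where
$$v_t=\begin{cases}v_{t-1}+|\Delta_t|^\alpha&\text{(AdaGrad-OTA)},\\ \beta_2v_{t-1}+(1-\beta_2)|\Delta_t|^\alpha&\text{(Adam-OTA)}.\end{cases}\tag{5}$$
The proofs in [1] take $\Delta_t=g_t$, that is, $\beta_1=0$.

## V. Convergence Analysis

### A. Preliminaries

We use the hypotheses of [1].

**Assumption 1.** $f(w)\ge f_*$ for all $w$.

**Assumption 2.** $\|\nabla f_n(w)\|_\infty\le C$ for all $n$ and $w$.

**Assumption 3.** $\|\nabla f(w)-\nabla f(w')\|_\alpha\le L\|w-w'\|_\alpha$ for all $w,w'$.

**Assumption 4.** Given the earlier rounds, the gains $h_{1,t},\dots,h_{N,t}$ are i.i.d. with mean $\mu>0$ and variance $\sigma^2$. Moreover, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|_\alpha^\alpha\le G$.

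Assumption 4 states the channel hypotheses in the conditional form in which [1] uses them. Let $\nu$ be a constant bounding $\mathbb E_t|h_{n,t}|$. One can take $\nu=\mu$ for nonnegative gains, and $\nu=\sqrt{\mu^2+\sigma^2}$ in general. Define
$$M=G^{1/\alpha}+C\sqrt{\nu^2+\frac{\sigma^2}N},\qquad R=(\varepsilon+TM^\alpha)^{1/\alpha},\qquad K=\frac{\eta L}2+\frac M\mu.\tag{6}$$

The variable $Z_t=\frac CN\sum_n|h_{n,t}|$ satisfies $\mathbb E_tZ_t^2\le C^2(\nu^2+\sigma^2/N)$, and $\|g_t\|_\infty\le Z_t+\|\xi_t\|_\alpha$. Using Minkowski's inequality for the middle statement, we obtain
$$\mathbb E_tg_t=\mu\nabla f(w_t),\qquad \mathbb E_t\|g_t\|_\infty^\alpha\le M^\alpha,\qquad \mu C\le M.\tag{7}$$
Our three theorems use the channel only through (7). Finally, put
$$F(w)=\frac{f(w)-f_*}\eta,\qquad F_t=F(w_t),\qquad A_t=\Big(\varepsilon+\sum_{s<t}\|g_s\|_\infty^\alpha\Big)^{1/\alpha}.$$

### B. Convergence Rate of AdaGrad-OTA

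The first lemma is the usual descent inequality.

**Lemma 1.** *If $\|u\|_\infty\le1$, then $|F(w)-F(w-\eta u)|\le dC$ and*
$$\langle\nabla f(w),u\rangle\le F(w)-F(w-\eta u)+\frac{\eta L}2\|u\|_\alpha^\alpha.\tag{8}$$

*Proof:* See Appendix A.

The second handles the dependence of the denominator on the current gradient.

**Lemma 2.** *Let $a>0$, and let $g$ be a real random variable with $\mathbb Eg=\mu x$ and $\mathbb E|g|^\alpha\le M^\alpha$. Set*
$$b=(a^\alpha+|g|^\alpha)^{1/\alpha},\qquad u=\frac gb,\qquad D=\mathbb E\Big[xu+\frac M\mu|u|^\alpha\Big].$$
*Then*
$$D\ge0\qquad\text{and}\qquad\mu x^2\le aD+|x|\,\mathbb E[b-a].\tag{9}$$

*Proof:* See Appendix B.

Because $D\ge0$, the factor $a$ in $aD$ can be enlarged to $A_t$, which is common to all coordinates. The third lemma replaces this random factor by the constant $R$.

**Lemma 3.** *Let $D_t$ $(t<T)$ and $V_t$ $(t\le T)$ be nonnegative and determined by the rounds before $t$. Suppose that, for a constant $J\ge0$ and all $t<T$,*
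$$D_t\le V_t-\mathbb E_tV_{t+1}\qquad\text{and}\qquad V_{t+1}\le V_t+J.\tag{10}$$
*Then $\mathbb E\sum_tA_tD_t\le R(V_0+J)$.*

*Proof:* See Appendix C.

**Theorem 1.** *Under Assumptions 1–4, AdaGrad-OTA with $\beta_1=0$ satisfies*
$$\mathcal E_T\le\frac R{\mu T}\Big[F_0+d\Big(2C+K\ln\frac{R^\alpha}\varepsilon\Big)\Big]=\mathcal O\Big(\frac{\ln T}{T^{1-1/\alpha}}\Big).\tag{11}$$
*If $\mu>1$, then with $\Upsilon=\varepsilon+M^\alpha$ it also satisfies*
$$\mathcal E_T\le\frac{(f(w_0)-f_*)\Upsilon^{1/\alpha}}{\eta(\mu-1)T^{1/\gamma}}+\frac{\Big(\frac{\eta^{\alpha/\gamma}L}\alpha+\frac{\eta^{\gamma/\alpha}L}\gamma+\Upsilon^{1/\alpha}+\varepsilon^{-1/\alpha}\Big)d\,\Upsilon^{1/\alpha}}{2(\mu-1)T^{1/\gamma}}\ln\Big(1+\frac{\Upsilon T}\varepsilon\Big).\tag{12}$$

*Proof:* See Appendix D.

**Remark 1.** Inequality (12) is that of [1, Theorem 1], except that [1] takes $\Upsilon$ to be
$$\Upsilon_0=4G+d^{1-\alpha/2}(\mu^2+\sigma^2)^{\alpha/2}C^\alpha N^{-\alpha/2}.\tag{13}$$
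This value is meant to bound the $\alpha$-th moment of $g_t$. It does not, because averaging over clients reduces the variance of the fading but not its mean. Section VI shows that this error and the omission of $\varepsilon$ must both be repaired.

**Remark 2.** For $\mu\le1$ the right side of (12) is negative or undefined. Bound (11) covers this range, including the value $\mu=1$ used in the experiments of [1].

Momentum changes only the constants.

**Theorem 2.** *Under Assumptions 1–4, AdaGrad-OTA with any $\beta_1\in[0,1)$ satisfies*
$$\mathcal E_T\le\frac R{\mu T}\Big[F_0+\frac{1+\beta_1}{1-\beta_1}\,d\Big(2C+K\ln\frac{R^\alpha}{(1-\beta_1)^2\varepsilon}\Big)\Big].\tag{14}$$

*Proof:* See Appendix E.

Besides assuming $G<\infty$, [1] describes the interference as $\alpha$-stable. For $\alpha<2$ such a law has an infinite $\alpha$-th moment. The announced rate holds under this reading of the model as well.

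**Proposition 1.** *Let $\alpha<2$ and let Assumptions 1–3 hold. Suppose the gains are i.i.d. over clients and rounds, with positive mean and finite variance. Suppose the $\xi_{t,i}$ are i.i.d., nondegenerate, symmetric $\alpha$-stable, and independent of the gains. Then AdaGrad-OTA with $\beta_1=0$ satisfies*
$$\mathcal E_T=\mathcal O\Big(\frac{(\ln T)^{1/\alpha}\ln\ln T}{T^{1/\gamma}}\Big)=\mathcal O\Big(\frac{\ln T}{T^{1-1/\alpha}}\Big).$$

*Proof:* See Appendix F.

### C. Convergence Rate of Adam-OTA

The bound in [1, Theorem 2] is an $\mathcal O(1/T)$ term plus a term independent of $T$. It remains false after $\Upsilon$ is corrected (Section VI). Lemmas 1 and 2 give a valid bound of the same two-part form, with different constants.

**Theorem 3.** *Let $\kappa=(1-\beta_2)^{1/\alpha}$, $\Upsilon=\varepsilon+M^\alpha$, and $\lambda\ge1$. Under Assumptions 1–4, Adam-OTA with $\beta_1=0$ satisfies*
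$$\mathcal E_T\le\frac{\lambda\Upsilon^{1/\alpha}}\mu\Big[\frac{F_0}T+d\Big(\frac{\eta L}{2\kappa^2}+\frac{2M}{\mu\kappa}\Big)\Big(\frac{1+\ln(\Upsilon/\varepsilon)}T-\ln\beta_2\Big)\Big]+\frac{dC^2}{\lambda^\alpha}.\tag{15}$$

*Proof:* See Appendix G.

**Remark 3.** The part of (15) that is independent of $T$ can be made arbitrarily small. Choose $\lambda$ large, then $\beta_2$ close to $1$, and then $\eta$ small.

## VI. Counterexamples to the Printed Bounds

### A. Setup

Take $d=1$, $\alpha=2$, $h_{n,t}=2$, and independent $\xi_t\sim\mathcal N(0,G)$. Every client has the loss $f(w)=w^2/2$ for $|w|\le1$ and $f(w)=|w|-1/2$ otherwise. Thus $C=L=1$, $f_*=0$, and $\Upsilon_0=4G+4/N$. Unless stated otherwise, $\beta_1=0$ and $\eta=1$. The right side of (12) is then
$$\sqrt{\frac\Upsilon T}\Big[f(w_0)+\frac{1+\sqrt\Upsilon+\varepsilon^{-1/2}}2\ln\Big(1+\frac{\Upsilon T}\varepsilon\Big)\Big].\tag{16}$$

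### B. Effect of the Number of Clients

Let $w_0=T=400$ and $G=\varepsilon=1/N$. Every step has length at most $1$, so $\mathcal E_T=1$. With $\Upsilon=\Upsilon_0+\varepsilon=9/N$, expression (16) tends to $\frac3{40}\ln3601<0.62$ as $N\to\infty$. Since (16) increases with $\Upsilon$, inequality (12) fails both for $\Upsilon_0$ and for $\Upsilon_0+\varepsilon$.

### C. Effects of the Hyperparameters

Let $w_0=N=G=1$ and fix any $\Upsilon$. Choose $T$ so that (16) is below $1/2$ at $\varepsilon=1$, and hence for all $\varepsilon\ge1$. Now let $\varepsilon\to\infty$, or let $\beta_1\to1$ with $\varepsilon=1$. In both cases the first $T$ iterates tend to $w_0$ on every sample path, so $\mathcal E_T\to1$. Thus (12) cannot hold with $\Upsilon$ independent of $\varepsilon$, nor uniformly in $\beta_1$.

### D. The Adam Bound

Run Adam-OTA with $\eta=2$ and $w_0=N=G=\varepsilon=1$. Since $\mathbb Ev_{t-1}\le5$, the event $\{v_{t-1}\le10,\ 1\le\xi_t\le2\}$ has probability at least $p_0=\frac12\mathbb P(1\le\xi_0\le2)$.

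On this event, $|w_t|\le1/8$ implies $3/4\le g_t\le9/4$ and $v_t\le10$. The step then has length at least $3/(2\sqrt{11})>1/4$, so $|w_{t+1}|>1/8$. Pairing consecutive rounds gives $\mathcal E_T\ge p_0/128$ for every even $T$ and every $\beta_2$.

For any fixed $\Upsilon$, however, the bound of [1, Theorem 2] is here $\mathcal O\big((1-\beta_2)^{-1/2}(T^{-1}-\ln\beta_2)\big)$. This tends to zero when $\beta_2=1-1/T$.

## VII. Conclusion

The rate of AdaGrad-OTA follows from two facts. A normalized step points downhill on average, up to an error controlled by its $\alpha$-th moment. A single sample, however large, raises the potential by at most a constant. Together they prove the main inequality of [1] once its constant $\Upsilon$ is corrected. We have not tried to optimize the Adam bound or to extend it to momentum.

## Appendix

### A. Proof of Lemma 1

We have
$$F(w)-F(w-\eta u)=\int_0^1\langle\nabla f(w-s\eta u),u\rangle\,ds.$$
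The integrand is at most $dC$ in absolute value. By Hölder's inequality, it differs from $\langle\nabla f(w),u\rangle$ by at most $s\eta L\|u\|_\alpha\|u\|_\gamma$. Finally, $|u_i|^\gamma\le|u_i|^\alpha$ gives $\|u\|_\alpha\|u\|_\gamma\le\|u\|_\alpha^\alpha$. ∎

### B. Proof of Lemma 2

Taking expectations in $g=au+(b-a)u$ gives
$$\mu x=a\,\mathbb Eu+r,\qquad r=\mathbb E[(b-a)u].\tag{17}$$
Put $q=\mathbb E|u|^\alpha$. Since $0\le b-a\le|g|$ and $|u|^\gamma\le|u|^\alpha\le1$, Hölder's inequality gives $|r|\le Mq^{1/\gamma}$ and $|\mathbb Eu|\le q^{1/\alpha}$.

Multiplying (17) by $\mathbb Eu$ gives $\mu x\,\mathbb Eu\ge r\,\mathbb Eu\ge-Mq$, which says that $D\ge0$.

Multiplying (17) by $x$ gives $\mu x^2=ax\,\mathbb Eu+xr\le aD+|x|\,\mathbb E[b-a]$. ∎

### C. Proof of Lemma 3

Telescoping the first condition in (10) gives $\mathbb E_s\sum_{t\ge s}D_t\le V_s$ and $\mathbb EV_s\le V_0$. Hence, by the second condition and (7),
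$$\mathbb E\Big[\|g_s\|_\infty^\alpha\sum_{t>s}D_t\Big]\le\mathbb E\big[\|g_s\|_\infty^\alpha V_{s+1}\big]\le\mathbb E\big[\|g_s\|_\infty^\alpha(V_s+J)\big]\le M^\alpha(V_0+J).$$
Sum over $s<T$ and add $\varepsilon\,\mathbb E\sum_tD_t\le\varepsilon V_0$. This gives $\mathbb E\sum_tA_t^\alpha D_t\le R^\alpha(V_0+J)$. By Hölder's inequality,
$$\mathbb E\sum_tA_tD_t\le\Big(\mathbb E\sum_tA_t^\alpha D_t\Big)^{1/\alpha}\Big(\mathbb E\sum_tD_t\Big)^{1/\gamma}\le R(V_0+J).\qquad∎$$

### D. Proof of Theorem 1

Let $a_t=(\varepsilon+v_{t-1})^{1/\alpha}$ and $u_t=g_t/a_{t+1}$. Then $w_{t+1}=w_t-\eta u_t$, $\|u_t\|_\infty\le1$, and $a_{t,i}\le A_t$. Apply Lemma 2 under $\mathbb E_t$ to each coordinate. The resulting nonnegative quantities $D$ add up to
$$D_t=\mathbb E_t\Big[\langle\nabla f(w_t),u_t\rangle+\frac M\mu\|u_t\|_\alpha^\alpha\Big].$$
Sum (9) over $i$ and $t$, using $|x|\le C$. The terms $b-a$ telescope, and $\mathbb Ea_{T,i}\le\mathbb EA_T\le R$. Therefore
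$$\mu T\mathcal E_T\le\mathbb E\sum_tA_tD_t+dCR.\tag{18}$$

To apply Lemma 3, define
$$H_t=\sum_i\ln\Big(1+\frac{(T-t)M^\alpha}{a_{t,i}^\alpha}\Big),\qquad V_t=F_t+KH_t\ge0.$$
We have $|u_{t,i}|^\alpha=1-a_{t,i}^\alpha/a_{t+1,i}^\alpha\le\ln(a_{t+1,i}^\alpha/a_{t,i}^\alpha)$. Together with Jensen's inequality, this gives
$$\mathbb E_t\big[\|u_t\|_\alpha^\alpha+H_{t+1}\big]\le\sum_i\mathbb E_t\ln\Big(1+\frac{|g_{t,i}|^\alpha+(T-t-1)M^\alpha}{a_{t,i}^\alpha}\Big)\le H_t.\tag{19}$$
By (8) and (19), $D_t\le V_t-\mathbb E_tV_{t+1}$. Also $H_{t+1}\le H_t$ and $F_{t+1}\le F_t+dC$, so (10) holds with $J=dC$. Lemma 3 and (18) give $\mu T\mathcal E_T\le R(V_0+2dC)$, which is (11).

It remains to compare constants when $\mu>1$. Let $\Lambda=\ln(1+\Upsilon T/\varepsilon)$. We have
$$R^\alpha\le\Upsilon T,\qquad \mu C\le M\le\Upsilon^{1/\alpha},\qquad \mu^2\ge4(\mu-1),\qquad \eta\le\frac{\eta^{\alpha/\gamma}}\alpha+\frac{\eta^{\gamma/\alpha}}\gamma,$$
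where the last is Young's inequality. If $\Lambda\ge2$, then
$$\frac1\mu\Big(2C+\frac{M\Lambda}\mu\Big)\le\frac{2M\Lambda}{\mu^2}\le\frac{\Upsilon^{1/\alpha}\Lambda}{2(\mu-1)},$$
so (11) implies (12). If $\Lambda<2$, then $\ln(1+T)\le\Lambda$ forces $T\le6$, and so $T^{1/\gamma}\le\sqrt T\le2\ln(1+T)\le2\Lambda$. The right side of (12) is then at least $dM^2/(4(\mu-1))\ge dC^2\ge\mathcal E_T$. ∎

### E. Proof of Theorem 2

Write $\beta=\beta_1$. Define $a_t$ as above, and set $u_t=\Delta_t/a_{t+1}$, $u_{-1}=0$, and $w_{-1}=w_0$. By convexity,
$$|\Delta_{t,i}|^\alpha\le\beta|\Delta_{t-1,i}|^\alpha+(1-\beta)|g_{t,i}|^\alpha.\tag{20}$$
Summing over time gives $v_{t,i}\le\sum_{s\le t}|g_{s,i}|^\alpha$, so again $a_{t,i}\le A_t$.

*One step.* Fix $t$ and $i$. Abbreviate $x=\nabla_if(w_t)$, $a=a_{t,i}$, $b=a_{t+1,i}$, $u=u_{t,i}$, and $p=\beta u_{t-1,i}$. Put $z=\mathbb E_tu-p$, $q=\mathbb E_t|u|^\alpha$, and $r=\mathbb E_t[(b-a)u]$. From $(1-\beta)g_{t,i}=bu-ap$ and $b-a\le a|p|+(1-\beta)|g_{t,i}|$ we obtain
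$$(1-\beta)\mu x=az+r,\qquad |r|\le\big(a|p|+(1-\beta)M\big)q^{1/\gamma}.\tag{21}$$

If $xz<0$, then $|r|=(1-\beta)\mu|x|+a|z|$. Hence $\mu|x|\le Mq^{1/\gamma}$ or $|z|\le|p|q^{1/\gamma}$. Since always $\mu|x|\le M$ and $|z|\le q^{1/\alpha}+|p|$, either alternative gives $\mu|xz|\le M(q+|p|q^{1/\gamma})$. Young's inequality now shows that, whatever the sign of $xz$,
$$D_{t,i}:=xz+\frac M\mu\Big[\Big(1+\frac\beta\gamma\Big)q+\frac\beta\alpha|u_{t-1,i}|^\alpha\Big]\ge0.$$
Let $D_t=\sum_iD_{t,i}$. Multiplying the identity in (21) by $x$ and summing gives (18) with left side $(1-\beta)\mu T\mathcal E_T$.

*The potential.* Let $K'=\beta\big(\eta L/2+M/(\alpha\mu)\big)\le\beta K$, and define
$$U_t=F_t-\beta F_{t-1}+\beta dC+K'\|u_{t-1}\|_\alpha^\alpha,$$
$$H_t=\sum_i\ln\Big(1+\frac{(T-t)M^\alpha+\frac\beta{1-\beta}|\Delta_{t-1,i}|^\alpha}{a_{t,i}^\alpha}\Big).$$
Lemma 1 gives $U_t\ge0$ and $U_{t+1}\le U_t+(1+\beta)dC+dK'$. Applying (8) at $w_t$ to both $u_t$ and $-u_{t-1}$ gives
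$$D_t\le\mathbb E_t\big[U_t-U_{t+1}+(1+\beta)K\|u_t\|_\alpha^\alpha\big].$$

By (20), the chain (19) holds with $|g_{t,i}|^\alpha$ replaced by $|\Delta_{t,i}|^\alpha/(1-\beta)$. Since $|\Delta_{t,i}|\le a_{t+1,i}$, we also have $H_{t+1}\le H_t+d\ell$, where $\ell=-\ln(1-\beta)\ge\beta$.

Thus $V_t=U_t+(1+\beta)KH_t$ satisfies (10), with
$$J=(1+\beta)d(C+2K\ell),\qquad V_0=(1-\beta)F_0+\beta dC+(1+\beta)dK\ln(R^\alpha/\varepsilon).$$
Lemma 3 gives $(1-\beta)\mu T\mathcal E_T\le R(V_0+J+dC)$, which is (14). ∎

### F. Proof of Proposition 1

Let $T$ be large. Constants below may depend on the problem and the algorithm parameters, but not on time. We use the fact that $\rho^\alpha\,\mathbb P(|\xi_{t,i}|>\rho)$ has a finite positive limit as $\rho\to\infty$ [11, Property 1.2.15].

Replace by zero every $\xi_{t,i}$ of magnitude above $T$. This alters the run with probability $\mathcal O(T^{1-\alpha})$, so it changes $\mathcal E_T$ by $\mathcal O(T^{-1/\gamma})$. By symmetry and the tail estimate, (7) now holds with $M^\alpha=\mathcal O(\ln T)$.

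Use $a_t$ and $u_t$ from Appendix D. Integrating the bound $\mathbb P_t(|g_{t,i}|>\rho)=\mathcal O(\rho^{-\alpha})$ gives, for $a=a_{t,i}$,
$$\mathbb E_t\min\{|g_{t,i}|/a,\ g_{t,i}^2/a^2\}=\mathcal O(a^{-\alpha}).$$
The left side dominates both $\mathbb E_tu_{t,i}^2$ and the quantity $|r|/a$ from (17). Multiply (17) by $x/a$, sum over $i$, and use $\|u\|_\alpha\|u\|_\gamma\le\sqrt d\,\|u\|_2^2$ in the proof of Lemma 1. For some constant $c$, we obtain
$$D_t:=\frac{\mu\|\nabla f(w_t)\|_2^2}{A_t}\le F_t-\mathbb E_tF_{t+1}+c\sum_ia_{t,i}^{-\alpha}.$$

The variables $Y_{s,i}=\max\{|\xi_{s,i}|-Z_s,0\}^\alpha$ are i.i.d. in $s$. Their sums $S_{t,i}=\sum_{s<t}Y_{s,i}$ satisfy $\varepsilon+S_{t,i}\le a_{t,i}^\alpha$. Set
$$\psi_k(y)=\mathbb E\frac1{\varepsilon+y+S_{k,1}},\qquad H_t=\sum_i\sum_{k=0}^{T-t-1}\psi_k(S_{t,i}).$$
Then $H_{t+1}\le H_t$ and $H_t-\mathbb E_tH_{t+1}=\sum_i(\varepsilon+S_{t,i})^{-1}$. Lemma 3 with $V_t=F_t+cH_t$ gives
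$$\mu T\mathcal E_T\le R(F_0+cH_0+dC).$$

For $2\le k\le T$, the tail estimate gives $\mathbb E\min\{Y_{0,1},\sqrt k\}\ge c'\ln k$ with $c'>0$. The Chernoff bound for independent variables in $[0,\sqrt k]$ then gives
$$\mathbb P\big(S_{k,1}\le\tfrac12c'k\ln k\big)\le\exp\big(-\tfrac18c'\sqrt k\ln k\big).$$
Hence $\psi_k(0)=\mathcal O(1/(k\ln k))$ and $H_0=\mathcal O(\ln\ln T)$. Since $R=\mathcal O((T\ln T)^{1/\alpha})$, the claim follows. ∎

### G. Proof of Theorem 3

Fix a coordinate $i$. Put $a_t=(\varepsilon+\beta_2v_{t-1,i})^{1/\alpha}$, $b_t=(\varepsilon+v_{t,i})^{1/\alpha}$, and $u_{t,i}=\kappa g_{t,i}/b_t$. Lemma 2 with $a=a_t/\kappa$ supplies a quantity $D_{t,i}\ge0$.

Since $\mathbb Ea_t^\alpha\le\mathbb Eb_t^\alpha\le\Upsilon$, the event $a_t>\lambda\Upsilon^{1/\alpha}$ has probability at most $\lambda^{-\alpha}$. Using Assumption 2 on this event and (9) off it, we get
$$\kappa\mu\,\mathbb E[\nabla_if(w_t)^2]\le\lambda\Upsilon^{1/\alpha}\,\mathbb ED_{t,i}+C\,\mathbb E[b_t-a_t]+\kappa\mu C^2\lambda^{-\alpha}.\tag{22}$$

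The inequality $a_t^\alpha\ge\beta_2b_{t-1}^\alpha$ implies
$$|u_{t,i}|^\alpha\le\ln\frac{b_t^\alpha}{b_{t-1}^\alpha}-\ln\beta_2,\qquad b_t-a_t\le b_t-b_{t-1}+(1-\beta_2)b_{t-1}.$$
Let $Q=1+\ln(\Upsilon/\varepsilon)-T\ln\beta_2$. Telescoping and Jensen's inequality give $\sum_t\mathbb E|u_{t,i}|^\alpha\le Q$ and $\sum_t\mathbb E[b_t-a_t]\le\Upsilon^{1/\alpha}Q$.

As $w_{t+1}=w_t-(\eta/\kappa)u_t$, Lemma 1 with $\eta/\kappa$ in place of $\eta$ yields
$$\sum_{t,i}\mathbb ED_{t,i}\le\kappa F_0+d\Big(\frac{\eta L}{2\kappa}+\frac M\mu\Big)Q.$$
Sum (22) over $t$ and $i$, use $C\le\lambda M/\mu$, and divide by $\kappa\mu T$ to obtain (15). ∎
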